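\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}

\title{A short convergence proof for consensus with a common monotone
measurement on digraphs with a spanning tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the protocol $\dot x=-Lf(x)$ on a fixed digraph with a
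spanning tree, when all agents are measured through the same nondecreasing,
possibly discontinuous, function. A theorem of Wei, Yi, Sandberg and Johansson
states that all complete Filippov solutions approach the set on which the
measurements can agree. We prove it by differentiating the distance between two
agents and applying the resulting inequality along the tree. The argument also
shows that each solution has finite length and converges to a single point. For
agents with different nondecreasing functions, we prove convergence when the
graph is strongly connected and that set is nonempty, and we show that a
spanning tree is not enough.
\end{abstract}

\section{Introduction}

In many consensus problems the agents see only a distorted version of each
other's states. A standard model for this situation is
\begin{equation}\label{e:protocol}
\dot x=-Lf(x),\qquad f(x)=[f_1(x_1),\ldots,f_n(x_n)]^\top,
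\end{equation}
where $L$ is a graph Laplacian and the $f_i$ are nondecreasing functions, which
may have both jumps and flat pieces. We first recall the closest results.
\citet{CDF11} treated the uniform quantizer on weakly connected, weight-balanced
graphs. \citet{Frasca12} proved finite-time quantized consensus on time-varying
digraphs whose persistent edges contain a spanning tree, for a common
nondecreasing quantizer whose range has no limit point. \citet{LLC15} proved
exact consensus on digraphs with a spanning tree, for a common function that is
strictly increasing and piecewise continuous.

General monotone functions were studied by \citet{WYSJ17}. Their main result,
Theorem~3.4, assumes a spanning tree and a common function $\bar f$ that takes
both signs. It states that all complete solutions approach the set of states $x$
for which the intervals $[\bar f(x_i^-),\bar f(x_i^+)]$ have a common point. The
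proof has five steps. It applies a separate theorem on strongly connected graphs
to the roots, analyzes the set-valued Lie derivatives of $\max_i x_i$ and of
$-\min_i x_i$ by cases, invokes a nonsmooth invariance principle, and ends with
an argument by contradiction. The same proof appears in \citet{WYSJ16}. Our
comparisons refer to these two texts, as we have not examined the proofs in the
later journal article \citep{WYSJ19}.

The main contribution of this paper is a direct proof of that theorem. We
integrate the derivative of $|x_i-x_j|$ to obtain one linear inequality for each
pair of nodes, and we use at most $n-1$ of these inequalities along the tree.
This bounds the time integral of the difference between any two measurements, so
$\dot x$ is integrable. The proof needs no invariance principle, no left
eigenvector of $L$ and no separate treatment of the roots. It drops the sign
condition on $\bar f$ and gives convergence to a point. As complements, we
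recover the strongly connected theorem of \citet{WYSJ17}, and we show that the
extension left open in their Remark~3.6 fails.

The ingredients are classical. The sign computation is a discrete form of the
inequality of \citet{Kato72}, familiar from $L^1$-contraction arguments. Working
with pairs of nodes is the idea of coupling: the operator in our inequality is
the generator of two independent random walks, and the tree ensures that they can
meet (see, e.g., \citealp{GPB18}). Passing an estimate along a path is the usual
Harnack chain argument, a version of which occurs in \citet{Frasca12}.
Integrability of the interactions was proved by \citet{HT13} for cut-balanced
systems, a class that excludes one-way influence of a leader. No result of these
papers is used in the proofs.

Section~\ref{s:prelim} fixes notation and records a chain rule.
Section~\ref{s:measure} contains the convergence results. The main one is
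Theorem~\ref{th:tree}, and its proof depends only on Lemmas~\ref{l:chain}
and~\ref{l:nu}. Section~\ref{s:quantize} treats the uniform quantizer, and
Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

Let $\calG$ be a fixed weighted digraph on the nodes $1,\ldots,n$, where
$n\ge2$ (a single agent does not move). Its adjacency matrix $A=[a_{ik}]$ is
nonnegative with zero diagonal, and $a_{ik}>0$ means that there is an edge from
$k$ to $i$. The in-degrees are $d_i=\sum_k a_{ik}$, and the Laplacian is
$L=\diag(d_1,\ldots,d_n)-A$. Thus $L\one=0$, where $\one$ is the vector of ones.

A \emph{spanning tree} consists of a root and, for every other node $i$, a parent
$k$ with $a_{ik}>0$, such that following parents from any node leads to the root.
The graph is \emph{strongly connected} if every node can be reached from every
other by a directed path. Such graphs include the connected undirected ones, and
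they have spanning trees.

For a nondecreasing $\varphi:\R\to\R$ we write
\[
\calF[\varphi](s)=[\varphi(s^-),\varphi(s^+)]
\]
for the interval between its one-sided limits, which is its Filippov set at $s$.
If $s<s'$, then $\varphi(s^+)\le\varphi(s'^-)$. Hence, for any $s,s'\in\R$,
$p\in\calF[\varphi](s)$ and $p'\in\calF[\varphi](s')$,
\begin{equation}\label{e:sign}
\text{some }\sigma\in\{-1,1\}\text{ satisfies both }
\sigma(s-s')\ge0\text{ and }\sigma(p-p')\ge0.
\end{equation}

The following chain rule is well known (cf.\ \citealp[Lemme~3.3]{Brezis73}).

\begin{lemma}\label{l:chain}
Let $\Phi:\R\to\R$ be convex and $u:[0,T]\to\R$ absolutely continuous. Then
$\Phi\circ u$ is absolutely continuous, and for almost every $t$ its derivative
equals $g\dot u(t)$ for every subgradient $g$ of $\Phi$ at $u(t)$. In particular,
for almost every $t$,
\[
\tfrac{d}{dt}|u(t)|=\sigma\dot u(t)\quad
\text{for every }\sigma\in\{-1,1\}\text{ with }\sigma u(t)\ge0.
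\]
\end{lemma}

\begin{proof}
Absolute continuity holds because $\Phi$ is locally Lipschitz. Let $u$ and
$\Phi\circ u$ be differentiable at $t\in(0,T)$. The function
$s\mapsto\Phi(u(s))-gu(s)$ has a minimum at $t$, so its derivative vanishes
there.
\end{proof}

\section{Convergence under Nonlinear Measurements}\label{s:measure}

We study \eqref{e:protocol} under one standing hypothesis.

\begin{assumption}\label{as:monotone}
Each $f_i:\R\to\R$ is nondecreasing.
\end{assumption}

As in \citet{WYSJ17}, we work with the differential inclusion
\begin{equation}\label{e:inclusion}
\dot x\in-L\prod_{i=1}^n\calF[f_i](x_i)
\end{equation}
and its complete solutions. Thus a \emph{solution} is a locally absolutely
continuous $x:[0,\infty)\to\R^n$ that satisfies \eqref{e:inclusion} almost
everywhere. This covers all complete Filippov and Krasovskii solutions of
\eqref{e:protocol}. Indeed, on the ball of radius $\delta$ about $x$, the field
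$-Lf$ takes its values in the compact convex set
$-L\prod_i[f_i(x_i-\delta),f_i(x_i+\delta)]$, which decreases to the right-hand
side of \eqref{e:inclusion} as $\delta\downarrow0$. The target set is
\[
\calD=\{x\in\R^n\mid\text{some }c\in\R\text{ lies in }\calF[f_i](x_i)
\text{ for all }i\}.
\]
In \citet{WYSJ17} it is called $\calD_1$, or $\calD_2$ when the $f_i$ coincide.
We need two routine facts.

\begin{lemma}\label{l:nu}
Let $\calG$ have a spanning tree, and let $x$ be a solution of
\eqref{e:inclusion}.
\begin{enumerate}
\item[(i)] There is a measurable, locally bounded $\nu$ such that
$\nu_i(t)\in\calF[f_i](x_i(t))$ for all $i$ and $t$, and
\begin{equation}\label{e:nu}
\dot x_i=\sum_k a_{ik}(\nu_k-\nu_i)\quad\text{almost everywhere}.
\end{equation}
\item[(ii)] If $x(t_m)\to x^*$ and $\nu_i(t_m)-\nu_j(t_m)\to0$ for all $i,j$,
then $x^*\in\calD$.
\end{enumerate}
\end{lemma}

\begin{proof}
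(i) Only measurability needs an argument. If $Lz=0$, the maximum and the minimum
of $z$ pass from a node to its parent, so both are attained at the root. Hence
$\ker L=\R\one$. Let $u=-L^\dagger\dot x$, where $L^\dagger$ is the pseudoinverse.
For almost every $t$, some vector $u+\lambda\one$ lies in
$\prod_i\calF[f_i](x_i)$. The least such $\lambda$ is $\max_i(f_i(x_i^-)-u_i)$,
which is measurable in $t$. Take $\nu=u+\lambda\one$ at these times and
$\nu=f(x)$ at all others.

(ii) The number $c=\liminf_m\nu_i(t_m)$ does not depend on $i$. By monotonicity,
$f_i(x_i^*-\varepsilon)\le c\le f_i(x_i^*+\varepsilon)$ for all $i$ and all
$\varepsilon>0$.
\end{proof}

We begin with the strongly connected case, which is Theorem~3.3 of
\citet{WYSJ17}. It is included for completeness and is not used for the main
theorem. Those authors assume that each $f_i$ takes both negative and positive
values. This gives $\calD\ne\emptyset$, since $0\in\calF[f_i](y_i)$ for
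$y_i=\sup\{s\mid f_i(s)<0\}$. The energy in step (iii) below is their Lyapunov
function.

\begin{theorem}\label{th:strong}
Let $\calG$ be strongly connected, let Assumption~\ref{as:monotone} hold, and let
$\calD\ne\emptyset$. Then every solution of \eqref{e:inclusion} converges to a
point of $\calD$.
\end{theorem}

\begin{proof}
\emph{(i)} Take $z\ne0$ with $z^\top L=0$, and put $w_i=|z_i|$. Then
$d_kw_k\le\sum_i w_ia_{ik}$ for all $k$. The two sides have the same sum over
$k$, so equality holds. A zero of $w$ would therefore spread along the edges to
all nodes. Hence all $w_i>0$, and
\begin{equation}\label{e:balance}
\sum_{i,k}w_ia_{ik}(u_k-u_i)=0\quad\text{for all }u\in\R^n.
\end{equation}

\emph{(ii)} Let $y\in\calD$, with common value $c$. By \eqref{e:sign} and
Lemma~\ref{l:chain},
\[
\tfrac{d}{dt}|x_i-y_i|\le\sum_k a_{ik}\big(|\nu_k-c|-|\nu_i-c|\big)
\]
almost everywhere. By \eqref{e:balance}, $\sum_i w_i|x_i-y_i|$ is nonincreasing.
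In particular, $x$ is bounded.

\emph{(iii)} The convex function $\Phi_i(s)=\int_0^s f_i$ has the subgradient
$\nu_i$ at $x_i$. Lemma~\ref{l:chain}, and \eqref{e:balance} with $u_i=\nu_i^2$,
give
\[
\frac{d}{dt}\sum_i w_i\Phi_i(x_i)=\sum_{i,k}w_ia_{ik}\nu_i(\nu_k-\nu_i)
=-\frac12\sum_{i,k}w_ia_{ik}(\nu_k-\nu_i)^2 .
\]
Since $x$ is bounded, the last sum is integrable on $[0,\infty)$. Choose
$t_m\to\infty$ along which it tends to zero and $x(t_m)$ has a limit $x^*$. By
connectivity and Lemma~\ref{l:nu}(ii), $x^*\in\calD$. Step (ii) with $y=x^*$ gives
$x(t)\to x^*$.
\end{proof}

We now come to the main theorem. Let $a$ be the smallest positive weight of
$\calG$, and put
\[
d=\max_i d_i,\qquad \kappa=3d/a,\qquad R=\max_{i,j}|x_i(0)-x_j(0)|.
\]

\begin{theorem}\label{th:tree}
Let $\calG$ have a spanning tree, and let $f_1=\cdots=f_n=\bar f$ be
nondecreasing. Then every solution of \eqref{e:inclusion} has finite length and
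converges to a point of $\calD$. Moreover,
\begin{equation}\label{e:bound}
\int_0^\infty|\nu_i-\nu_j|\,dt\le\kappa^{n-1}R/d\quad\text{for all }i,j.
\end{equation}
\end{theorem}

\begin{proof}
Fix $T>0$ and let $J_{ij}=\int_0^T|\nu_i-\nu_j|\,dt$.

\emph{(i) One pair of agents.} At each time, \eqref{e:sign} provides a sign
$\sigma$ with $\sigma(x_i-x_j)\ge0$ and $\sigma(\nu_i-\nu_j)=|\nu_i-\nu_j|$. By
Lemma~\ref{l:chain} and \eqref{e:nu}, almost everywhere,
\begin{align*}
\frac{d}{dt}|x_i-x_j|
&=\sum_k a_{ik}\,\sigma(\nu_k-\nu_i)+\sum_k a_{jk}\,\sigma(\nu_j-\nu_k)\\
&\le\sum_k a_{ik}\big(|\nu_k-\nu_j|-|\nu_i-\nu_j|\big)
  +\sum_k a_{jk}\big(|\nu_i-\nu_k|-|\nu_i-\nu_j|\big).
\end{align*}
The integral of the left-hand side over $[0,T]$ is at least $-R$. Therefore
\begin{equation}\label{e:pair}
\sum_k a_{ik}(J_{ij}-J_{kj})+\sum_k a_{jk}(J_{ij}-J_{ik})\le R
\quad\text{for all }i,j.
\end{equation}

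\emph{(ii) Along the tree.} Let $J^*=\max_{i,j}J_{ij}$ and
$H_{ij}=J^*-J_{ij}+R/d$. Then $H_{ij}=H_{ji}\ge R/d\ge0$, and \eqref{e:pair}
gives
\[
\sum_k a_{ik}H_{kj}+\sum_k a_{jk}H_{ik}\le R+(d_i+d_j)H_{ij}\le3dH_{ij}.
\]
All terms on the left are nonnegative. So replacing either index of $H_{ij}$ by
its parent gives a value of at most $\kappa H_{ij}$. Start from a pair with
$J_{ij}=J^*$, where $H_{ij}=R/d$. Move $i$, and then $j$, up the tree to their
nearest common ancestor $r$, which may be $i$ or $j$. No edge is used twice, so
this takes at most $n-1$ moves. Since $J_{rr}=0$,
\[
J^*\le H_{rr}\le\kappa^{n-1}R/d .
\]
Letting $T\to\infty$ proves \eqref{e:bound}.

\emph{(iii) The limit.} By \eqref{e:nu} and \eqref{e:bound}, $\dot x$ is
integrable on $[0,\infty)$. Hence $x$ has finite length and a limit $x^*$. The
integrable function $\sum_{i,j}|\nu_i-\nu_j|$ tends to zero along some sequence
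$t_m\to\infty$, so $x^*\in\calD$ by Lemma~\ref{l:nu}(ii).
\end{proof}

\begin{remark}
Steps (i) and (ii) use the solution only on $[0,T]$, so they also exclude escape
to infinity in finite time. The last step of the proof in \citet{WYSJ17} requires
a bound on $\int_0^T w(s)^\top\dot x(s)\,ds$ for a bounded switching vector $w$.
Boundedness of $w$ and $x$ alone does not give such a bound, as $x(s)=\sin s$ and
$w(s)=\sign(\cos s)$ show. Integrability of $\dot x$ does.
\end{remark}

\begin{remark}\label{r:counter}
Remark~3.6 of \citet{WYSJ17} leaves open the case of different $f_i$ on a digraph
with a spanning tree. There, even a bounded solution need not approach $\calD$.
Take the path $1\to2\to3$ with unit weights, $f_1(s)=s+\sign(s)$ and
$f_2(s)=f_3(s)=s$. On the plane $x_1=0$, the Filippov set of \eqref{e:protocol}
consists of the vectors $(0,\,p-x_2,\,x_2-x_3)$ with $|p|\le1$. Thus
\[
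x(t)=\big(0,\ \tfrac12(\sin t+\cos t),\ \tfrac12\sin t\big)
\]
is a Filippov solution, with $p=\cos t$. Every point of $\calD$ satisfies
$x_2=x_3$, whereas $x_2(t)-x_3(t)=\frac12\cos t$ does not tend to zero.
\end{remark}

\section{Application to quantized consensus}\label{s:quantize}

Let $\bar f$ be the uniform quantizer
$q(s)=\Delta\lfloor s/\Delta+\frac12\rfloor$ with step $\Delta>0$. The intervals
$\calF[q](s)$ have their endpoints in $\Delta\Z$, and $k\Delta\in\calF[q](s)$
exactly when $|s-k\Delta|\le\Delta/2$. Hence $\calD$ is the practical consensus
set
\[
\calQ=\bigcup_{k\in\Z}\big[(k-\tfrac12)\Delta,\,(k+\tfrac12)\Delta\big]^n .
\]
The next statement contains Corollary~4.1 of \citet{WYSJ17}. Finite-time arrival
in $\calQ$, with a bound of a similar form, is due to
\citet[Corollary~2 and Proposition~4]{Frasca12}.

\begin{corollary}
Let $\calG$ have a spanning tree, and let $f_i=q$ for all $i$. Then every
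solution of \eqref{e:inclusion} converges to a point of $\calQ$, and the total
time it spends outside $\calQ$ is at most $(n-1)\kappa^{n-1}R/(d\Delta)$.
\end{corollary}

\begin{proof}
Convergence follows from Theorem~\ref{th:tree}. If $x(t)\notin\calQ$, then two of
the intervals $\calF[q](x_i(t))$ are disjoint, and hence at distance at least
$\Delta$. At such times $\sum_{k=2}^n|\nu_k-\nu_1|\ge\Delta$. Now integrate and
apply \eqref{e:bound}.
\end{proof}

\section{Conclusions}\label{s:conclusion}

For a common nondecreasing measurement function on a fixed digraph with a
spanning tree, convergence follows from the pairwise inequality \eqref{e:pair}.
This inequality gives a bound on the accumulated disagreement that does not
depend on the function, and hence finite length and a limit for every solution.
With different nondecreasing functions, solutions still converge if the graph is
strongly connected and $\calD$ is nonempty, but they may oscillate if the graph
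only has a spanning tree.

\begin{thebibliography}{99}

\bibitem[Brezis(1973)]{Brezis73}
H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions
dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem[Ceragioli et~al.(2011)]{CDF11}
F.~Ceragioli, C.~De~Persis and P.~Frasca. Discontinuities and hysteresis in
quantized average consensus. \emph{Automatica}, 47(9):1916--1928, 2011.

\bibitem[Frasca(2012)]{Frasca12}
P.~Frasca. Continuous-time quantized consensus: convergence of Krasovskii
solutions. \emph{Systems \& Control Letters}, 61(2), 2012. arXiv:1107.3979.

\bibitem[George et~al.(2018)]{GPB18}
M.~George, R.~Patel and F.~Bullo. The meeting time of multiple random walks.
arXiv:1806.08843, 2018.

\bibitem[Hendrickx and Tsitsiklis(2013)]{HT13}
J.~M.~Hendrickx and J.~N.~Tsitsiklis. Convergence of type-symmetric and
cut-balanced consensus seeking systems. \emph{IEEE Transactions on Automatic
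Control}, 58(1):214--218, 2013.

\bibitem[Kato(1972)]{Kato72}
T.~Kato. Schr\"odinger operators with singular potentials. \emph{Israel Journal
of Mathematics}, 13:135--148, 1972.

\bibitem[Liu et~al.(2015)]{LLC15}
B.~Liu, W.~Lu and T.~Chen. Consensus in continuous-time multiagent systems under
discontinuous nonlinear protocols. \emph{IEEE Transactions on Neural Networks and
Learning Systems}, 26(2), 2015. arXiv:1311.5956.

\bibitem[Wei et~al.(2016)]{WYSJ16}
J.~Wei, X.~Yi, H.~Sandberg and K.~H.~Johansson. Nonlinear consensus protocols
with applications to quantized systems. arXiv:1604.03592, 2016.

\bibitem[Wei et~al.(2017)]{WYSJ17}
J.~Wei, X.~Yi, H.~Sandberg and K.~H.~Johansson. Nonlinear consensus protocols
with applications to quantized systems. arXiv:1704.03054, 2017.

\bibitem[Wei et~al.(2019)]{WYSJ19}
J.~Wei, X.~Yi, H.~Sandberg and K.~H.~Johansson. Nonlinear consensus protocols
with applications to quantized communication and actuation. \emph{IEEE
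Transactions on Control of Network Systems}, 6(2), 2019.

\end{thebibliography}

\end{document}
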